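# The worst-case cost of ranking data by halfspace depth

Claude

*Autonomous unpublished manuscript*

**Abstract**
The angular halfspace depths ($ahD$) of all $n$ points of a directional sample in $\mathbb S^{d-1}$ can be computed in time $\mathcal O(n^{d-1}\log n)$, the same bound as for a single point. Dyckerhoff and Nagy, who showed this, suggested that the Euclidean halfspace depth ($hD$) admits no such saving. We prove this in two senses, for every fixed dimension $d\ge2$. (i) A decision tree whose tests are arbitrary semi-algebraic conditions on at most $d+2$ data points needs $\Omega(mn^{d-1})$ tests merely to order $m$ of the $n$ points by $hD$. This bound is unconditional. (ii) For arbitrary algorithms we obtain the same exponent, assuming that satisfiability of CNF formulas with $N$ variables and up to $2^{N/\log^2N}$ clauses of unbounded width cannot be decided in time $\mathcal O(2^{(1-\delta)N})$ for any $\delta>0$. Both are worst-case bounds for data in general position, and both match the exponents of known algorithms. In these two senses, ranking a sample has exponent exactly $d$, and is quadratic already in the plane. Under the assumption in (ii), we also bound the cost of depth queries after preprocessing, of the outer depth layers, and of approximation.

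**Keywords** Halfspace depth · Angular halfspace depth · Exact computation · Lower bounds

**Mathematics Subject Classification** 68Q17 · 68U05 · 62G35 · 62H11

## 1 Halfspace depth of many points: Can the work be shared?

Statistical depth provides a center-outward ordering of multivariate observations. For a dataset $X$ of points $x_1,\dots,x_n\in\mathbb R^d$, the *halfspace depth* of $z\in\mathbb R^d$ (Tukey 1975) is

$$hD(z|X)=\min_{p\in\mathbb S^{d-1}}\#\{i\colon p'x_i\ge p'z\}.$$

Its counterpart for directions, represented by non-zero vectors, is the *angular halfspace depth* (Small 1987; Liu and Singh 1992)

$$ahD(z|X)=\min_{p\in\mathbb S^{d-1}\colon p'z\ge0}\#\{i\colon p'x_i\ge0\}.$$

One depth value is seldom enough. Depth-based descriptive statistics and classifiers (Liu et al. 1999; Li et al. 2012) use the depths of all observations, or at least their order.

The value $hD(z|X)$ can be found in time $\mathcal O(n^{d-1}\log n)$ (Dyckerhoff and Mozharovskyi 2016), so $m$ values cost $\mathcal O(mn^{d-1}\log n)$. For the whole sample, the dual arrangement gives $\mathcal O(n^d)$ (Edelsbrunner et al. 1986; see Miller et al. 2003 for $d=2$), which saves only the logarithm. Related tasks allow much larger savings. A deepest point of $\mathbb R^d$ can be found in expected time $\mathcal O(n^{d-1}+n\log n)$, and an entire planar depth region in expected time $\mathcal O(n\log^2n)$ (Chan et al. 2022).

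For directional data in general position, Dyckerhoff and Nagy (2025) compute $m$ values of $ahD$ in time $\mathcal O(n^{d-1}\log n+mn^{d-2}\log n)$. For the whole sample this is better than the Euclidean bound by almost a factor of $n$. They regard the gap as inherent, because in $hD$ every point comes with its own family of halfspaces. That observation explains the behavior of existing algorithms, but it is not a lower bound. It applies equally to testing $n$ points for membership in one planar depth region, which takes near-linear time.

The lower bounds that we know of concern a single optimization. In the plane, one depth value requires $\Omega(n\log n)$ algebraic operations (Aloupis et al. 2002). In higher dimensions, the evidence for the exponent $d-1$ comes from affine degeneracy testing (Erickson and Seidel 1995; Erickson 1999; Chan et al. 2022). Munteanu et al. (2026) use the same source for halfspace discrepancy, a signed problem that corresponds to one depth value in one more dimension. None of these results goes beyond the exponent $d-1$ for depth in $\mathbb R^d$, so none separates $hD$ from $ahD$. The size of the output gives no help, since a ranking has only $n$ entries.

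We study the following task, which is no harder than computing the depths.

> **Ranking problem.** Given $X$ in general position and $2\le m\le n$, list $x_1,\dots,x_m$ in non-decreasing order of $hD(\cdot|X)$. Ties may be broken arbitrarily.

We show that its cost grows in proportion to $m$, in two steps:

(i) In Section 2, we prove that $\Omega(mn^{d-1})$ tests are necessary if each test is a semi-algebraic condition on at most $d+2$ data points. In the same model, $\mathcal O(n^{d-1}\log n)$ tests give all angular depths.

(ii) In Section 3, we drop the restriction on the algorithm. We prove that any improvement of the exponent would give an exponential speed-up for CNF satisfiability with clauses of unbounded width.

Section 4 treats preprocessing, outer layers and approximation, and compares the two depths.

**Notations**

The dimension $d\ge2$ is fixed, and implicit constants may depend on it. Logarithms are binary. A dataset may contain repeated points. We call $d+1$ points *coplanar* if they lie in a hyperplane, and a dataset is in *general position* if it has no such points. We write points of $\mathbb R^d$ as $(a,b)$, with $a\in\mathbb R^{d-1}$ and *height* $b\in\mathbb R$. A *lower halfspace* with *slope* $w\in\mathbb R^{d-1}$ is a set $\{(a,b)\colon b\le w'a+\text{const}\}$. The canonical basis of $\mathbb R^{d-1}$ is $e_1,\dots,e_{d-1}$, and $e_0=0$.

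## 2 Decision trees: The adversary approach

We first describe a model that contains the algorithms to be compared. Then we separate the two depths in that model.

### 2.1 Local decision trees

A *local test* selects at most $d+2$ data points and asks whether the vector of their coordinates lies in a given semi-algebraic set. The set may be defined by any finite number of real polynomials of any degrees. A *local decision tree* is a finite binary tree with a local test at each inner node and an output at each leaf. It may depend arbitrarily on $n$ and $m$. A *randomized* tree is a probability distribution on finitely many such trees that is correct with probability at least $2/3$ on each input. Its cost is the largest number of tests on a path.

For $n$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent, $\mathcal O(n^{d-1}\log n)$ local tests suffice to find all their angular depths. Indeed, for every $d-2$ of the vectors, project the others to the orthogonal plane, and sort the projections and their negatives by angle. This reveals the signs of all $d\times d$ determinants. These signs determine all partitions of the vectors by hyperplanes through the origin (Björner et al. 1999, Chap. 3), and hence the depths. Applied to the vectors $x_j-x_i$, $j\ne i$, the same procedure gives $hD(x_i|X)$ with tests on $d+1$ points. In exact arithmetic, these are the kinds of comparisons made by the best algorithms of Dyckerhoff and Nagy (2025) and Dyckerhoff and Mozharovskyi (2016).

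### 2.2 The lower bound

Repeating the Euclidean procedure $m$ times is optimal up to the logarithm.

**Theorem 1** *For every $d\ge2$ there is $c_d>0$ such that for all $n\ge7d^2$ and $2\le m\le n$, every deterministic or randomized local decision tree for the ranking problem has cost at least $c_d\,m\,n^{d-1}$.*

The proof is in Appendix A. We place almost evenly spaced points along $d$ nearly vertical arcs over the vertices of a simplex. The points to be ranked lie along one more arc, over its centroid. When a hyperplane through one of them is tilted, it gains about as many points on some arcs as it loses on the others. Each such point therefore has $\Omega(n^{d-1})$ halfspaces that are almost minimal. Reversing the orientation of one $(d+1)$-tuple lowers the count in one of these halfspaces, and with it the depth. A correct algorithm has to examine a constant fraction of these tuples.

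**Remark 2** The method of reversing one simplex at a time is due to Erickson and Seidel (1995). The curve that we use is a projective image of the curve of Erickson (1999), and the use of a projective map to neutralize further tests also comes from these papers. For degeneracy testing, every collapsible simplex affects the answer. The new point here is to make $\Omega(mn^{d-1})$ of them decisive for the depth of a sample point.

## 3 Arbitrary algorithms: From satisfiability to *hD*

Theorem 1 says nothing about tests on more points, or about hashing and fast matrix multiplication. The recent subquadratic algorithm for 3SUM (Alman and Vassilevska Williams 2026) shows that such tools can matter. We now allow any algorithm on the word RAM, deterministic or randomized with bounded error. In Section 3.1 we express an integer minimization problem exactly through depths. In Sections 3.2 and 3.3 we encode satisfiability in that problem.

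### 3.1 Integer patterns and halfspace depth

A *pattern* is a list of pairs $(a_j,S_j)$, $j=1,\dots,K$, with $a_j\in\mathbb Z^{d-1}$ and $S_j\subseteq\mathbb Z$. For $t\in\mathbb Z$ put

$$\nu(t)=\min_{w\in\mathbb Z^{d-1}}\#\{j\colon t+w'a_j\notin S_j\}.\tag{1}$$

The pattern has *parameters* $(K,A,M,m_0)$, all positive integers with $m_0\le M$, if $\|a_j\|_\infty\le A$ for all $j$, and for each $t=1,\dots,m_0$ the minimum in (1) is attained at some $w$ with $\|w\|_\infty\le M$. Deciding whether some $\nu(t)$ is zero asks for a hyperplane through prescribed points on parallel lines. Planar problems of this kind were used by Gajentaan and Overmars (1995) and Fischer (2026).

**Theorem 3** *There is an integer $C_d$ with the following property. Take $P$ patterns with common parameters $(K,A,M,m_0)$ and functions $\nu_1,\dots,\nu_P$, and integers $r\ge1$, $0\le c_1,\dots,c_P\le r(K+1)$ and $n\ge C_d\,rPKAM$. Then one can construct a dataset $X$ of $n$ points in general position, with integer coordinates of $\mathcal O(\log n)$ bits, that contains distinct points $z_{i,t}$ with*

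$$hD(z_{i,t}|X)=D_t+c_i+r\,\nu_i(t),\qquad i=1,\dots,P,\quad t=1,\dots,m_0.\tag{2}$$

*Here $D_t=t+2rdK(dAM+t)$, and all depths in (2) are at most $C_d\,rKAM$. The construction takes $\mathcal O(n)$ operations and membership tests in the sets of the patterns.*

The proof is in Appendix B. Its idea is related to the signed halfspace depth of Dyckerhoff and Nagy (2025). Two data points that are antipodal about $z$ cancel: a halfspace with $z$ on its boundary generically contains exactly one of them. If one of them is slightly displaced, a narrow family of halfspaces misses both. The difficulty is that a pair is antipodal about only one center, whereas we need many.

We use two evenly spaced columns, $(a,v)$ and $(-a,v)$ with $v\in\mathbb Z$. They are antipodal about $(0,t)$ for every integer $t$, through the matching $v\leftrightarrow2t-v$. The same displacements therefore serve all the points $(0,t)$ at once.

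### 3.2 From Boolean constraints to patterns

A system of constraints on at most $N$ Boolean variables is *narrow* if it has at most $2^{N/\log^2N}$ constraints, each given by a truth table on at most $\lceil N/\log^{3/2}N\rceil$ variables. Its *value* is the least number of constraints violated by an assignment.

We encode assignments by residues modulo primes. This device goes back to Stockmeyer and Meyer (1973). For another use of the Chinese remainder theorem in geometric lower bounds, see Chen (2020).

**Lemma 4** *Let the variables of a narrow system with $K$ constraints be partitioned into $V_0,\dots,V_{d-1}$, with $\#V_0=N_0$ and $\#V_l\le N_1$ for all $l$. In time $2^{o(N)}$ one can describe a pattern with parameters $(K,A,M,m_0)$, where*

$$A\le2^{o(N)},\qquad M\le2^{N_1+o(N)},\qquad m_0\le2^{N_0+o(N)},$$

*such that the value of the system is $\min_{1\le t\le m_0}\nu(t)$. Membership in each $S_j$ can be tested in time $2^{o(N)}$. The numbers $A,M,m_0$ depend only on $N$ and the partition, and $m_0=1$ if $N_0=0$.*

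**Proof** We may assume that $N$ is large. Let $\beta=\lceil2\log N\rceil$, and cut each $V_l$ into $\lceil\#V_l/\beta\rceil$ groups of at most $\beta$ variables. By the prime number theorem, we can give each group its own prime $p\in(2^\beta,2^{\beta+1})$. Let $M_l$ be the product of the primes used in $V_l$. Then $M_l\le2^{\#V_l+o(N)}$. Put $m_0=M_0$ and $M=\max_lM_l$.

A pair $(w,t)\in\mathbb Z^{d-1}\times\mathbb Z$ encodes an assignment as follows. A group in $V_l$ with prime $p$ reads its variables from the lowest binary digits of $(t+w'e_l)\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some pair with $1\le t\le m_0$. For fixed $t$, the assignment depends only on the residues of $w_l$ modulo $M_l$.

Let $\pi_j$ be the product of the primes of the groups that constraint $j$ involves. Then

$$\pi_j\le A:=2^{(\beta+1)\lceil N/\log^{3/2}N\rceil}=2^{o(N)}.$$

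Apply the Chinese remainder theorem to each coordinate to get $a_j\in\{0,\dots,\pi_j-1\}^{d-1}$ with

$$a_j\equiv e_l\pmod p\quad\text{whenever $p$ divides $\pi_j$ and belongs to a group in $V_l$.}$$

For these primes, $t+w'a_j\equiv t+w'e_l\pmod p$. Hence the single integer $t+w'a_j$ determines all variables of constraint $j$. Let $S_j$ consist of the integers whose residues, decoded in this way, satisfy the constraint.

The count in (1) is now the number of constraints violated by the assignment that $(w,t)$ encodes. For each $t$, its minimum is attained with $0\le w_l<M_l$. □

### 3.3 The lower bound

**Theorem 5** *Let $d\ge2$ and $\mu\in[0,1]$ with $d+\mu>2$, and let $\epsilon>0$. Suppose that the ranking problem with $m=\max\{2,\lfloor n^\mu\rfloor\}$, for data with integer coordinates of $\mathcal O(\log n)$ bits, can be solved in time $\mathcal O(n^{d-1+\mu-\epsilon})$. Then there is $\delta>0$ such that in time $\mathcal O(2^{(1-\delta)N})$ one can*

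*(i) compute the value of any narrow system, and*

*(ii) decide the satisfiability of any CNF formula with $N$ variables and at most $2^{N/\log^2N}$ clauses, of any width.*

*The resulting algorithms are randomized only if the given one is.*

**Proof** (i) Let $\rho=N/(d-1+\mu)$. Apply Lemma 4 with $N_0\le\mu\rho$ and $N_1\le\rho+2$. To decide whether the value is at most $\ell\in\{0,\dots,K\}$, use Theorem 3 with $r=2$ and two patterns. The first comes from Lemma 4 and has $c_1=0$. The second has the same $a_j$, all sets equal to $\mathbb Z$, and $c_2=2\ell+1$. By (2),

$$hD(z_{1,t}|X)=D_t+2\nu_1(t),\qquad hD(z_{2,t}|X)=D_t+2\ell+1.$$

These depths are never equal, and $z_{1,t}$ precedes $z_{2,t}$ if and only if $\nu_1(t)\le\ell$.

Choose the least admissible $n$ for which $m\ge2m_0$, and put the points $z_{i,t}$ first in $X$. Then $n\le2^{\rho+o(N)}$, and one ranking decides whether the value is at most $\ell$. We try all $\ell$. If the algorithm is randomized, we repeat each decision $\mathcal O(N)$ times and take the majority, so that its error probability is below $2^{-2N}$. The total time is

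$$2^{o(N)}\left(2^{\rho}+2^{(d-1+\mu-\epsilon)\rho}\right).$$

This proves (i) for every $\delta<\min\{\epsilon,d+\mu-2\}/(d-1+\mu)$.

(ii) We use the width reduction of Schuler (2005). Let the formula have $L$ clauses, none containing a variable twice, and put $\omega=\lceil N/\log^{3/2}N\rceil$. While some clause has more than $\omega$ literals, branch in two ways. Either shorten the clause to its first $\omega$ literals, or make those literals false and simplify. The formula is satisfiable if and only if one of the two new formulas is.

A path has at most $L$ steps of the first kind and at most $N/\omega$ of the second. Hence there are at most $(L+N+1)^{N/\omega}=2^{o(N)}$ leaves, and they can be listed in time $2^{o(N)}$. Each leaf is a narrow system, to which we apply (i). □

Theorem 5 becomes a lower bound under the following assumption.

> **Assumption (S).** There is no $\delta>0$ for which the task in Theorem 5(ii) can be solved, even with bounded error, in time $\mathcal O(2^{(1-\delta)N})$.

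**Remark 6** Assumption (S) is not the strong exponential time hypothesis. That hypothesis concerned clauses of constant width, and it was refuted in 2026, as were the 3SUM and hyperclique hypotheses; see MIT Hardness Group et al. (2026) and Bringmann and Gorbachev (2026, Section 1.3). Assumption (S) asks for less, since it allows unbounded width and almost exponentially many clauses. It is unproved, but we know of no algorithm that contradicts it. In everything below it would suffice to assume the same for the task in Theorem 5(i).

## 4 Consequences for depth computation

### 4.1 Preprocessing, outer layers and approximation

There are three natural ways to try to avoid the cost of ranking. One may preprocess the data, restrict attention to outlying points, or accept an error.

**Corollary 7** *Assume (S), and let $d\ge2$ and $\epsilon>0$. None of the following is possible, even for data in general position with integer coordinates of $\mathcal O(\log n)$ bits.*

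*(i) To preprocess $X$ in time $\mathcal O(n^{d-\epsilon})$ and then evaluate $hD(\cdot|X)$ in time $\mathcal O(n^{d-1-\epsilon})$ per point.*

*(ii) For fixed $\kappa\in(0,1]$ and $k=\lceil n^\kappa\rceil$, to compute $\min\{hD(x_i|X),k\}$ for all $i$ in time $\mathcal O((nk^{d-1})^{1-\epsilon})$.*

*(iii) For fixed $\alpha\in(1/d,1]$, to approximate all $hD(x_i|X)$ with additive error at most $n^{1-\alpha}$ in time $\mathcal O(n^{\alpha d-\epsilon})$.*

**Proof** For (i), evaluate the depth at all data points and apply Theorem 5 with $\mu=1$. For the other parts, the width reduction shows that it is enough to compute the value of a narrow system in time $\mathcal O(2^{(1-\delta)N})$.

(ii) Let $\rho=N/(1+(d-1)\kappa)$. Fix $\lfloor(1-\kappa)\rho\rfloor$ variables in all possible ways. This gives $P\le2^{(1-\kappa)\rho}$ systems on the same remaining variables, which we split into $d$ sets of size at most $\kappa\rho+2$. Lemma 4 yields $P$ patterns with common parameters, and $n_1:=C_dKAM\le2^{\kappa\rho+o(N)}$.

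Apply Theorem 3 with $r=1$, all $c_i=0$, and $n=\max\{Pn_1,\lceil n_1^{1/\kappa}\rceil\}\le2^{\rho+o(N)}$. All depths in (2) are at most $k$. The truncated depths therefore reveal every $\nu_i(t)$, and the least of these is the value. The claim follows because $nk^{d-1}\le2^{N+o(N)}$ and $\rho/N$ is a constant below $1$.

(iii) Split the variables evenly into $d$ sets, so that $n_1:=C_dKAM\le2^{N/d+o(N)}$. Apply Theorem 3 to this one pattern with $c_1=0$, $r=\lceil(3n_1^{1-\alpha})^{1/\alpha}\rceil$ and $n=rn_1$. Then $n^{1-\alpha}\le r/3$, so rounding in (2) recovers every $\nu(t)$. The claim follows because $n=\mathcal O(n_1^{1/\alpha})\le2^{N/(\alpha d)+o(N)}$ and $\alpha d>1$. □

The exponent in (ii) is sharp for $d=2,3$. The truncated depths can be read off the lowest and highest $k$ levels of the dual arrangement. In these dimensions, the levels can be constructed in expected time $\mathcal O(n\log n+nk^{d-1})$ (Everett et al. 1996; Chan 2000).

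### 4.2 Comparison with Dyckerhoff and Nagy (2025)

Table 1 collects the exponents for the two depths. The upper bounds are those of Dyckerhoff and Nagy (2025) and Dyckerhoff and Mozharovskyi (2016). For integer data, their angle comparisons can be carried out exactly with determinants.

**Table 1** The infimum of the exponents $\tau$ for which the task can be solved in worst-case time $\mathcal O(n^\tau)$, under Assumption (S). The data are in general position and have integer coordinates of $\mathcal O(\log n)$ bits

| Task | $ahD$ in $\mathbb S^{d-1}$ | $hD$ in $\mathbb R^d$ |
|---|---|---|
| Depth of one point | $d-1$ | $d-1$ |
| Depths of $n^\mu$ points, $0<\mu\le1$ | $d-1$ | $d-1+\mu$ |
| Depths of all data points | $d-1$ | $d$ |

Entries equal to $1$ need no proof, since the input has to be read. The other lower bounds for $hD$ follow from Theorem 5. For $ahD$, let $Y$ consist of the vectors $y_j=x_j-x_i$, $j\ne i$. For any $u\ne0$,

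$$hD(x_i|X)=1+\min\{ahD(u|Y),\,ahD(-u|Y)\}.$$

If $hD(x_i|X)\ge2$, a minimizing hemisphere contains some $y_j$, so also $hD(x_i|X)=1+\min_jahD(y_j|Y)$. All depths in (2) are at least $2$. Hence an exponent below $d-1$ for any of the angular tasks could be used in the proof of Theorem 5 with $\mu=0$.

**Summary**

Angular depth allows the work for $n$ points to be shared almost completely. Euclidean depth allows at most a logarithmic saving for local decision trees, and no polynomial saving for any algorithm if (S) holds. These are worst-case statements. They leave room for faster algorithms on typical random samples, and for subpolynomial improvements outside the decision tree model.

## Appendix A Proof of Theorem 1

We construct a family of datasets on an algebraic curve and compute the relevant depths in Lemma 8. Lemma 9 then shows that, after a projective map, local tests detect nothing in this family except orientations.

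**The curve.** Take real numbers $\sigma_1,\dots,\sigma_d$ that are linearly independent over $\mathbb Q$, and put $\sigma_0=-(\sigma_1+\dots+\sigma_d)$. These $d+1$ numbers are distinct. A sum of $d+1$ of them, with repetitions allowed, vanishes only if each occurs once. The polynomial $f(\tau)=\prod_{i=0}^d(\tau-\sigma_i)$ has no term in $\tau^d$. Write $\dot f$ for its derivative. By Lagrange interpolation,

$$\sum_{i=0}^d\frac{p(\sigma_i)}{\dot f(\sigma_i)}=0\quad\text{for every polynomial $p$ of degree at most $d-1$.}\tag{3}$$

Let $q$ be the polynomial of degree at most $d-1$ with $q(\sigma_i)=\dot f(\sigma_i)$ for $i=1,\dots,d$. By (3), $q(\sigma_0)=-d\dot f(\sigma_0)\ne0$. Complete $q$ to a basis $q,p_1,\dots,p_{d-1}$ of the polynomials of degree at most $d-1$, with $p_l(\sigma_0)=0$ for all $l$. For $h>0$ define

$$\gamma_h(\tau)=\frac1{q(\tau)}\left(p_1(\tau),\dots,p_{d-1}(\tau),\frac{f(\tau)}h\right).$$

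Write $\gamma_h(\sigma_i)=(a_i,0)$. Then $a_0=0$. The points $a_1,\dots,a_d$ are affinely independent by the Vandermonde determinant, and $a_1+\dots+a_d=0$ by (3). As $h\to0$, uniformly for bounded $v$ and $s$,

$$\gamma_h(\sigma_i+hv)\to(a_i,v)\quad(i\ge1),\qquad\gamma_h(\sigma_0-hs)\to(0,s/d).\tag{4}$$

The polynomials $q,p_1,\dots,p_{d-1},f$ span the same space as $1,\tau,\dots,\tau^{d-1},\tau^{d+1}$. The generalized Vandermonde formula therefore gives, with a constant $C\ne0$,

$$\det\big[(1,\gamma_h(\tau_j))\big]_{j=0}^d=\frac{C\prod_{j<l}(\tau_l-\tau_j)}{h\prod_jq(\tau_j)}\,(\tau_0+\dots+\tau_d).\tag{5}$$

**The datasets.** Put $k=\lfloor n/(7d)\rfloor\ge d$ and $m_0=\min\{\lfloor m/2\rfloor,k\}$. Choose integers $R_1,\dots,R_d\ge6k$ with sum $n-2m_0$. Let $I=\{k+1,\dots,k+m_0\}$. For $s\in I$ put $\bar s=\sum_i(R_i+1)-s$, so that $s\le2k<\bar s$.

Each data point receives its own *shift* $\xi\in[-h,h]$. The dataset $X(\boldsymbol\xi)$ with shift vector $\boldsymbol\xi$ consists of the $n$ points

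$$x_{i,v}=\gamma_h(\sigma_i+h(v+\xi)),\qquad i=1,\dots,d,\quad v=1,\dots,R_i,$$

$$z_s=\gamma_h(\sigma_0+h(-s+\xi)),\qquad s\in I\cup\bar I,$$

where $\bar I=\{\bar s\colon s\in I\}$. We number them so that the $2m_0$ points $z_s$ are among the first $m$. From now on $n$ is fixed and $h$ is sufficiently small.

Call a tuple $T=(z_s,x_{1,v_1},\dots,x_{d,v_d})$ *transversal*, and write $\xi(T)$ for the sum of its shifts, so that $|\xi(T)|<1$. Call it *critical* if $\sum_iv_i=s$. For a transversal tuple, the last factor in (5) equals

$$h\Big(\sum_iv_i-s+\xi(T)\Big).\tag{6}$$

For any other tuple, that factor tends to a non-zero limit. Hence the only coplanar tuples are the critical ones with $\xi(T)=0$. Two distinct critical tuples share at most $d-1$ points. Consequently, any $d+2$ data points contain at most one critical tuple.

For a transversal tuple, (4) shows that the vertical line through $z_s$ meets the simplex with vertices $x_{1,v_1},\dots,x_{d,v_d}$ in one point $y$. We claim that

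$$y\text{ lies strictly above (below) }z_s\iff\text{(6) is positive (negative).}\tag{7}$$

Up to a fixed sign, the determinant in (5) is the height of $y-z_s$ times the orientation determinant of the horizontal parts of the $x_{i,v_i}$. The latter has the same sign for all transversal tuples, and so does the fraction in (5). Thus the sign of the height of $y-z_s$ is a fixed multiple of the sign of (6). By (4), this height tends to $(\sum_iv_i-s)/d$. Any non-critical transversal tuple now shows that the multiple is $+1$.

**Lemma 8** *For all sufficiently small $h$, all $\boldsymbol\xi\in[-h,h]^n$ and all $s\in I$, the following holds with $E_s=2s-k-d$.*

*(i) We have $hD(z_s|X(\boldsymbol\xi))\le E_s$ if and only if some critical tuple $T$ containing $z_s$ has $\xi(T)>0$.*

*(ii) We have $hD(z_{\bar s}|X(\boldsymbol\xi))\le E_s$ if and only if some critical tuple $T$ containing $z_{\bar s}$ has $\xi(T)<0$.*

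**Proof** (i) Suppose that $T=(z_s,x_{1,v_1},\dots,x_{d,v_d})$ is critical and $\xi(T)>0$. Take the lower halfspace whose boundary passes through $z_s$ and is parallel to the simplex of the $x_{i,v_i}$. By (7), it omits these $d$ points. Its boundary tends to the hyperplane through the points $(a_i,v_i)$. By (4), it therefore contains exactly the $x_{i,v}$ with $v<v_i$ and the points $z_{k+1},\dots,z_s$. Their number is $(s-d)+(s-k)=E_s$.

Conversely, let $H$ be a closed halfspace with $z_s$ on its boundary that contains at most $E_s<3k$ data points. For each $i$, it omits a point $x_{i,v_i^*}$ with $v_i^*>3k$.

We first show that the last coordinate of the inner unit normal of $H$ is at most a negative constant that does not depend on $h$ or $\boldsymbol\xi$. Otherwise there is a sequence $h\to0$ along which the $v_i^*$ are constant and the normals converge to a unit vector $(u,u_d)$ with $u_d\ge0$. By (4),

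$$u'a_i+u_d(v_i^*-s/d)\le0,\qquad i=1,\dots,d.$$

Summing gives $u_d(\sum_iv_i^*-s)\le0$, so $u_d=0$. The numbers $u'a_i$ are then non-positive and sum to zero. Hence $u=0$, a contradiction.

Thus $H$ is a lower halfspace with bounded slope, and by (4) it contains $z_{k+1},\dots,z_s$. Let $v_i$ be the least index with $x_{i,v_i}\notin H$. Counting the points in $H$ gives $(s-k)+\sum_i(v_i-1)\le E_s$, that is, $\sum_iv_i\le s$.

The simplex of the $x_{i,v_i}$ lies in the complement of $H$, while the downward ray from $z_s$ lies in $H$. By (7), expression (6) is positive for this tuple $T$. Since $|\xi(T)|<1$, this forces $\sum_iv_i=s$ and $\xi(T)>0$.

(ii) Number each arc from the top by $\bar v=R_i+1-v$. Then $\sum_iv_i-\bar s=-(\sum_i\bar v_i-s)$. The argument for (i) applies with $\bar v$ in place of $v$ and upper halfspaces in place of lower ones. □

For a tuple $T$ of $d+1$ indices, let $\Delta_T(X)$ be the determinant with rows $(1,x_i)$, $i\in T$. Its sign is the *orientation* of $T$.

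**Lemma 9** *Let $X_*$ be a dataset in which any $d+2$ points contain at most one coplanar $(d+1)$-tuple. Let finitely many local tests be given, each on a set $J$ of $d+2$ indices. Then there are a projective map $g$ and a neighborhood $\mathcal U$ of $X_*$ such that for $X\in\mathcal U$:*

*(i) the datasets $gX$ and $X$ have the same orientations and the same depths of data points;*

*(ii) the outcome of each test on $gX$ depends only on the orientations in $X$ of the $(d+1)$-tuples contained in its set $J$.*

**Proof** Let $F$ be a non-zero polynomial that appears in a test on $J$. We define a polynomial $Q$ and show that $g\mapsto Q(gX_*)$ is not identically zero as a rational function of the matrix of $g$.

Suppose first that $J$ contains no coplanar tuple of $X_*$, and put $Q=F$. Some $d+2$ points in general position satisfy $Q\ne0$, and any two such tuples are projectively equivalent. This gives the claim.

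Suppose next that $T$ is the only coplanar tuple in $J$. Write $F=\Delta_T^jQ$ with $j\ge0$, where $\Delta_T$ does not divide $Q$. Let $\mathcal Z$ be the set of configurations indexed by $J$ in which $T$ is the only coplanar tuple. Any two members of $\mathcal Z$ are projectively equivalent. Indeed, after rescaling, their homogeneous coordinates consist of a basis of $\mathbb R^{d+1}$ and the sum of $d$ of its vectors.

It remains to see that $Q$ does not vanish on all of $\mathcal Z$. The polynomial $\Delta_T$ is irreducible, being the generic determinant in the differences of the points. Its gradient is non-zero on $\mathcal Z$. An irreducible real polynomial with a non-singular real zero divides every polynomial that vanishes on its real zero set (Bochnak et al. 1998, Theorem 4.5.1). If $Q$ vanished on $\mathcal Z$, then $\Delta_T$ would divide $Q\prod_{T'}\Delta_{T'}$, with the product over the other tuples in $J$. But $\Delta_T$ divides none of these factors. This proves the claim.

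There are finitely many polynomials $Q$. We can therefore choose $g$ arbitrarily close to the identity with $Q(gX_*)\ne0$ for all of them. On a small neighborhood $\mathcal U$, each $Q(gX)$ has constant sign.

The matrix of $g$ has positive determinant, and the denominator of $g$ is positive at all points of the datasets in $\mathcal U$. Hence $g$ preserves orientations and the sign vectors of affine functions on the data. This gives (i). Part (ii) follows from the factorization of $F$. □

**Completion of the proof.** Fix $h$ as in Lemma 8, and put $X_*=X(\boldsymbol0)$. Apply Lemma 9 to all tests in the given randomized tree, adding unused indices so that each test has $d+2$ of them.

For small $\lambda>0$ define a shift vector $\boldsymbol\xi^0$. It equals $-\lambda$ at the $z_s$ with $s\in I$ and at the $x_{i,v}$ with $v\le3k$, and $+\lambda$ elsewhere. A critical tuple containing $z_s$, $s\in I$, has all $v_i\le2k$, so all its shifts are $-\lambda$. A critical tuple containing $z_{\bar s}$ has all $v_i>4k$, so all its shifts are $+\lambda$.

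For a critical tuple $T$, obtain $\boldsymbol\xi^T$ from $\boldsymbol\xi^0$ by multiplying the shifts in $T$ by $-1/d$. This reverses the sign of $\xi(T)$. Any other critical tuple has at most $d-1$ changed shifts, of total size less than $\lambda$, so its sum keeps its sign. Thus $X(\boldsymbol\xi^0)$ and $X(\boldsymbol\xi^T)$ are in general position and differ in the orientation of $T$ only.

Take $\lambda\le h$ so small that all these datasets lie in $\mathcal U$, and denote their images under $g$ by $X^0$ and $X^T$. By Lemmas 8 and 9, for $s\in I$,

$$\begin{aligned}hD(z_s|X^T)\le E_s<hD(z_{\bar s}|X^T)&\quad\text{if }z_s\in T,\\hD(z_{\bar s}|X^T)\le E_s<hD(z_s|X^T)&\quad\text{if }z_{\bar s}\in T.\end{aligned}\tag{8}$$

Each of $z_s$ and $z_{\bar s}$ lies in $\binom{s-1}{d-1}$ critical tuples. There are thus $2\mathcal N$ critical tuples, where

$$\mathcal N=\sum_{s\in I}\binom{s-1}{d-1}\ge m_0\binom k{d-1}=\Omega(mn^{d-1}).$$

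Run one of the deterministic trees on $X^0$, and suppose that it makes at most $\mathcal C$ tests. Its output puts each pair $z_s,z_{\bar s}$ in some order. By (8), this output is wrong for at least $\mathcal N$ of the datasets $X^T$.

By Lemma 9(ii), a test distinguishes $X^T$ from $X^0$ only if it contains $T$, and each test contains at most one critical tuple. So the tree gives the same output on all but at most $\mathcal C$ of the $X^T$. For a uniformly random $T$, it errs with probability at least $(\mathcal N-\mathcal C)/(2\mathcal N)$. Averaging over the trees, error at most $1/3$ requires $\mathcal C\ge\mathcal N/3$. □

## Appendix B Proof of Theorem 3

We first treat one pattern, in a form that tolerates perturbations and additional points. Then we combine the patterns and move the data into general position. Put

$$R=dAM,\qquad\eta=\frac1{8dA},\qquad\theta=\frac\eta{48dM},\qquad W=D_{m_0}+r(2K+1).$$

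For $a\in\mathbb Z^{d-1}$ and $S\subseteq\mathbb Z$, the *gadget* $(a,S)$ consists of the points

$$(a,b_v)\ \text{ and }\ (-a,v+\eta),\qquad v=-R,\dots,R+2m_0,$$

where $b_v=v+\eta$ if $v\in S$, and $b_v=v-2\eta$ otherwise.

The *block* of a pattern and an integer $0\le c\le r(K+1)$ consists of

- $r$ copies of each gadget $(a_j,S_j)$, $j=1,\dots,K$;
- $rK$ copies of each gadget $(e_l,\mathbb Z)$, $l=1,\dots,d-1$;
- the points $z_t=(0,t)$, $t=1,\dots,m_0$, and $c$ copies of the origin;
- $W$ copies of each of the *guard points* $(\pm e_l,3M)$, $l=1,\dots,d-1$.

A block has $rdK$ gadgets and $\mathcal O(rKAM)$ points, all in $\eta\mathbb Z^d\cap[-3R,3R]^d$. Its guard points lie in the region

$$\mathcal V=\{(a,b)\colon b\ge M\|a\|_1+M+1\}.$$

**Lemma 10** *Let $Y$ consist of a block and finitely many further points of $\mathcal V$. Let $\tilde Y$ arise by changing each coordinate of each point by at most $\theta$. Then the perturbed points $\tilde z_t$ satisfy*

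$$hD(\tilde z_t|\tilde Y)=D_t+c+r\nu(t),\qquad t=1,\dots,m_0.$$

**Proof** Fix $t$. Let $H_w$ be the lower halfspace with slope $w$ whose boundary passes through $\tilde z_t$. Call $b-t-w'a$ the *offset* of an unperturbed point $(a,b)$. If $\|w\|_\infty\le6M$, the height of the perturbed point above $\partial H_w$ differs from this offset by at most $2\theta(1+\|w\|_1)\le\eta/4$. Therefore, for such $w$,

$$\begin{aligned}\text{offset}\le-\eta/4&\ \Longrightarrow\ \text{the perturbed point is in }H_w,\\\text{offset}>\eta/4&\ \Longrightarrow\ \text{the perturbed point is not in }H_w.\end{aligned}\tag{9}$$

In particular, $H_w$ contains exactly $t+c$ of the points in the third item of the list.

*Upper bound.* Let $w\in\mathbb Z^{d-1}$ with $\|w\|_\infty\le M$ attain the minimum in (1). Points of $\mathcal V$ have offset at least $1$, so they are omitted. For a gadget $(a,S)$, the integers $s=t+w'a$ and $2t-s$ lie in $[-R,R+m_0]$. By (9), $H_w$ contains $R+2t-s$ points of the column over $-a$. It contains $R+s$ points of the column over $a$ if $s\in S$, and $R+s+1$ otherwise. The total count is

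$$t+c+rdK(2R+2t)+r\nu(t)=D_t+c+r\nu(t).$$

*Lower bound: steep halfspaces.* Let $H$ be any closed halfspace with $\tilde z_t$ on its boundary. If $H$ contains all copies of some guard point, it has at least $W\ge D_t+c+r\nu(t)$ points. Otherwise, scale its inner normal $(u,u_d)$ to have maximum norm $1$. Since $H$ omits a copy of every guard point,

$$\|u\|_\infty+u_d(3M-t)<2d\theta<1/2.$$

As $3M-t\ge1$, this excludes $u_d\ge0$. Either $u_d=-1$, or $\|u\|_\infty=1$ and $|u_d|>1/(6M)$. In both cases $H=H_w$ with $\|w\|_\infty\le6M$, so (9) applies.

*Lower bound: one gadget.* Consider a gadget $(a,S)$, and put $s=t+w'a$, now a real number. For $v=-R,\dots,R+2t$, match $(a,b_v)$ with $(-a,2t-v+\eta)$. These are $2R+2t+1$ disjoint pairs. The two points of a pair have offsets $b_v-s$ and $s-v+\eta$. If $H_w$ omits both, (9) gives

$$v-\tfrac54\eta<s<b_v+\tfrac14\eta.$$

This is impossible when $b_v=v-2\eta$. Hence $v\in S$ and $|s-v|<2\eta$, which holds for at most one $v$. Call the gadget *active* if $|s-v|<2\eta$ for some $v\in S$. We have shown that each gadget contributes at least $2R+2t$ points to $H_w$, and at least one more if it is inactive. It remains to find $r\nu(t)$ inactive gadgets.

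*Lower bound: rounding.* If some gadget $(e_l,\mathbb Z)$ is inactive, so are all its $rK\ge r\nu(t)$ copies. Otherwise there is $w^*\in\mathbb Z^{d-1}$ with $\|w-w^*\|_\infty<2\eta$. For an active gadget $(a_j,S_j)$, some $v\in S_j$ then satisfies

$$|t+a_j'w^*-v|<2\eta\,(1+(d-1)A)<1.$$

The left-hand side is an integer, so $t+a_j'w^*\in S_j$. By (1), this fails for at least $\nu(t)$ indices $j$. Each of them gives $r$ inactive gadgets. □

**Combining the blocks.** Let $B_i$ be the block of the $i$-th pattern and the integer $c_i$. Choose $C_d$ so that each block has at most $C_d\,rKAM$ points. The depths in Lemma 10 are at most $W$, so they obey the same bound. Add copies of a guard point to $B_1$ until the blocks have $n$ points in total.

We place the blocks along a parabola. Put $G=3R$ and $\Lambda=10dG$. The affine maps

$$\Psi_i(a,b)=\left(a+i\Lambda e_1,\ b+2i\Lambda\,e_1'a+i^2\Lambda^2\right),\qquad i\in\mathbb Z,$$

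satisfy $\Psi_i\circ\Psi_j=\Psi_{i+j}$. For $j\ne0$, write $\varrho=|j|\Lambda\ge10dG$. Every point $(a,b)$ of $\Psi_j([-G,G]^d)$ has $\|a\|_1\le\varrho+dG$ and

$$b\ge\varrho^2-2\varrho G-G\ge G(\varrho+dG)+G+1.$$

Since $M\le G$, this point lies in $\mathcal V$.

Let $Y$ be the union of the datasets $\Psi_i(B_i)$, $i=1,\dots,P$. For every $i$, the dataset $\Psi_{-i}(Y)$ consists of the $i$-th block and further points of $\mathcal V$. The linear part of $\Psi_{-i}$ increases the maximum norm by a factor of at most $1+2P\Lambda$. By Lemma 10 and the affine invariance of $hD$, formula (2) holds for the points $\Psi_i(z_t)$. It continues to hold after any change of the coordinates of $Y$ by at most $\theta/(1+2P\Lambda)$.

**General position.** We use the perturbation of Emiris and Canny (1995). Write $Y=(y_1,\dots,y_n)$. The points $y_j/\eta$ have integer coordinates of size $n^{\mathcal O(1)}$. Put

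$$\hat y_j=y_j/\eta+\zeta\,(j,j^2,\dots,j^d).$$

The orientation determinant of any $d+1$ of these points is a polynomial in $\zeta$ with integer coefficients of absolute value at most $\Gamma=n^{\mathcal O(1)}$. It is non-zero, since the coefficient of $\zeta^d$ is a Vandermonde determinant. For $0<\zeta<1/(\Gamma+1)$, its lowest non-zero term dominates the others, so it does not vanish.

Take $\zeta=n^{-C}$, where the integer $C$ depends only on $d$ and is so large that $\zeta<1/(\Gamma+1)$ and $\zeta n^d\le\theta/(1+2P\Lambda)$. The points $\hat y_j/\zeta$ are in general position and have integer coordinates of $\mathcal O(\log n)$ bits. They form a rescaled copy of an admissible perturbation of $Y$, so they satisfy (2). Each of them is computed with $\mathcal O(1)$ operations and at most one membership test. □
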